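# Exact Path Conditions for the Identifiability of Fully Measured Non-additive Nonlinear Networks with Delays and Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the analytic, non-additive node functions of a discrete-time network are determined by its input–output behavior. All nodes are measured, the topology and the delays are known, the initial condition is zero, and there are no algebraic loops. For acyclic networks, Vizuete and Hendrickx showed that vertex-disjoint paths from the excited nodes to the in-neighbors of each node suffice for generic identifiability. We prove a necessary and sufficient condition for every digraph and every choice of delays: vertex-disjoint paths must exist in the time-unfolded digraph. This condition is strictly weaker than theirs, and it leads to exact criteria on the original digraph. We also answer negatively their question of whether almost no function is identifiable in the absence of vertex-disjoint paths. When every node can be reached from an excited node, we characterize the networks that admit an identifiable choice of analytic functions, by paths that need not be disjoint. These networks are almost surely identifiable under a squared exponential Gaussian prior.

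**Index Terms.** Network analysis and control, system identification.

## I. Introduction

Before experimenting on a network, one needs to know where excitation signals must be applied for the local dynamics to be uniquely determined. For linear networks with full measurements, the answer is given by rank conditions and by vertex-disjoint paths [2]–[4], with recent algebraic extensions in [5]. Nonlinear networks have been studied for additive edge functions [6], [7], for acyclic continuous-time models with full excitation [8], and for known activation functions with unknown weights [9].

The closest work is [1], where each node applies an unknown multivariate function to delayed outputs of its in-neighbors. Its Theorem 1 states that a directed acyclic graph (DAG) is generically identifiable in the analytic class if there are vertex-disjoint paths from excited nodes to the in-neighbors of each node. Its Theorem 2 is a converse for polynomials, in which the competing functions may use additional delays. An exact condition for given delays is not available there. Two questions are left open: the case of cycles, and whether almost no function is identifiable when the path condition fails.

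In this paper, we settle these three points for known delays, zero initial conditions and no algebraic loops.

- Theorem 1 characterizes generic identifiability for every digraph and all delay sets. The condition is tested by maximum flows.
- Theorem 2 characterizes the digraphs that are generically identifiable for all delays. For DAGs it gives Theorem 1 of [1] and its converse. With cycles, a node counts as an additional excitation for its own in-neighbors.
- Theorem 3 treats the exact model of [1] and shows how much memory compensates for a missing path. Corollary 1 shows that, for most dead times, it suffices that every node be reachable from an excited node.
- Theorem 4 determines, when all nodes are reachable, which networks admit any identifiable analytic functions. It answers the second question of [1] negatively.

Several ideas come from earlier work. The unfolded digraph is taken from [6], and the passage from a surjective Jacobian to identifiability, as well as the use of algebraic dependence, from [1]. Disjoint paths in unfolded graphs are classical in structural control, where they give an upper bound on the generic rank for linear systems [10]. That nonlinearity can relax structural conditions was observed in [9] and [11]. Theorem 4 uses arguments in the style of Birkhoff's universal entire functions [12].

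## II. Problem Formulation

### A. Model class

Let $G=(V,E)$ be a weakly connected digraph with $n\ge2$ nodes, possibly with cycles and self-loops. The edge from $j$ to $i$ is written $(i,j)$ and carries a finite nonempty set of delays $D_{i,j}\subset\mathbb Z_{\ge0}$. With $\mathcal N_i$ the set of in-neighbors of $i$, the outputs satisfy, for $k\ge1$,

$$y_i^k=u_i^{k-1}+\Phi_i(\mathbf x_i^k),\qquad \mathbf x_i^k=(y_j^{k-\ell})_{j\in\mathcal N_i,\ \ell\in D_{i,j}}\in\mathbb R^{d_i}. \tag{1}$$

We call $\mathbf x_i^k$ the *regressor* and write $x_{j,\ell}$ for the arguments of $\Phi_i$. Sources have $\Phi_i=0$. The signal $u_i$ is arbitrary if $i$ belongs to the set $\mathcal N^e$ of excited nodes, and zero otherwise. Paths may have length zero. A node is *reachable* if there is a path to it from $\mathcal N^e$.

**Assumption 1.** The digraph and the delay sets are known. Every cycle contains an edge with $0\notin D_{i,j}$.

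**Assumption 2.** We have $y_i^k=0$ for $k\le0$, and the map from the excitation signals to the outputs of all nodes is known.

Both assumptions hold throughout. The model of [1] is the case of a DAG with $D_{i,j}=\{0,\dots,m_{i,j}\}$. There, the initial condition is forgotten in finite time, and only the resulting steady input–output maps are assumed known. Our proofs of identifiability use a single time $T$, which can be arbitrarily large, so they also apply to those data.

### B. Generic identifiability

Let $\mathcal F^A$ be the class of collections $\Phi=(\Phi_i)$ of real analytic functions on $\mathbb R^{d_i}$. Let $\mathcal P_K$ be the finite-dimensional subspace of collections of polynomials of degree at most $K$.

**Definition 1 (Identifiability).** A collection $\Phi$ is *identifiable* in a class if no other collection of the class gives the same outputs for all excitation signals. Unless stated otherwise, the class is $\mathcal F^A$.

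**Definition 2 (Generic identifiability).** A network is *$K$-generically identifiable* if, for every $\Psi\in\mathcal F^A$, the collection $\Psi+p$ is identifiable for Lebesgue almost every $p\in\mathcal P_K$. It is *generically identifiable* if this holds for some $K\ge1$.

As in [1], the low-order Taylor coefficients are generic and the tail is arbitrary. Remark 1 discusses how the exceptional set depends on the tail.

Let $\mathcal R_i$ be the set of values of $\mathbf x_i^k$ over all $k\ge1$ and all excitation signals.

**Lemma 1.** *In the class of analytic, polynomial or continuous functions, $\Phi$ is identifiable if and only if, for each non-source node $i$, no nonzero function of the class vanishes on $\mathcal R_i$.*

*Proof.* If $\tilde\Phi$ gives the same outputs, it gives the same regressors, so $\tilde\Phi_i-\Phi_i$ vanishes on $\mathcal R_i$. Conversely, suppose that $\Delta$ vanishes on $\mathcal R_i$. Adding $\Delta$ to $\Phi_i$ changes no output, by induction on the order in which (1) is evaluated. ∎

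The requirement of [1] that $\Phi_i$ depend on every in-neighbor makes no difference. It holds generically, and it is preserved if $\Delta$ is scaled by a small constant.

## III. Generic Rank in the Unfolded Digraph

The *unfolded digraph* $H$ has vertex set $V\times\mathbb Z$ and an arc from $(j,k-\ell)$ to $(i,k)$ for every $(i,j)\in E$ and $\ell\in D_{i,j}$. It is acyclic by Assumption 1. We use the following notation.

- The vertex $v=(j,k)$ is a *copy* of $j$ at *time* $k$, and $y_v=y_j^k$.
- Copies of excited nodes are *input vertices*.
- $H_T$ is the subgraph formed by the times $1,\dots,T$.
- $A_i^k$ is the set of the $d_i$ predecessors of $(i,k)$.
- A set $C$ *cuts* $A$ if it meets every path from an input vertex to $A$.

**Definition 3 (Linking condition).** A *linking* to $A$ is a family of $|A|$ vertex-disjoint paths from input vertices to $A$. Node $i$ satisfies the *linking condition* if $H$ contains a linking to $A_i^0$.

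If every node satisfies this condition, then every node is reachable. This is clear for nodes with an out-neighbor, and any other node has an in-neighbor.

Menger's theorem states that a finite digraph contains a linking to $A$ if and only if no set of fewer than $|A|$ vertices cuts $A$ [13]. We first reduce $H$ to a finite digraph. Let $m\ge1$ bound all the delays, and put $T_0=(n\max_i d_i+1)m$.

**Lemma 2.** *Suppose that all nodes are reachable and $T\ge T_0$. Either $H_T$ contains a linking to $A_i^T$, or a set of fewer than $d_i$ vertices cuts $A_i^T$ in $H$.*

*Proof.* If there is no linking in $H_T$, some $C$ with $|C|<d_i$ cuts $A_i^T$ in $H_T$. One of the intervals $((r-1)nm,\,rnm]$, $1\le r\le d_i$, contains the time of no vertex of $C$.

Consider a path to $A_i^T$ that starts at a time $\le0$. It has a vertex $v$ in the last $m$ instants of this interval. By reachability, there is a path from an input vertex to $v$ of total delay at most $(n-1)m$. That path stays in the interval and avoids $C$. Continuing it along the original path gives a path of $H_T$, which must meet $C$. Hence the original path meets $C$. ∎

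A cut constrains the regressors, including during the transient. We write $A+k$ for the set $A$ shifted by $k$ in time.

**Lemma 3.** *Suppose that all nodes are reachable and that a finite set $C$ cuts a finite set $A$. For each $\Phi\in\mathcal F^A$ there are finitely many analytic maps $\Gamma:\mathbb R^C\to\mathbb R^A$, polynomial if $\Phi$ is, with the following property. For each $k$, one of them satisfies $y_{A+k}=\Gamma(y_{C+k})$ for all excitation signals.*

*Proof.* Let $S$ be the set of vertices that have a path to $A$ avoiding $C$. It contains no input vertex. It contains no vertex earlier than all those of $C$, since a path from an input vertex to such a vertex would avoid $C$. Thus $S$ is finite.

The set $A$ and all predecessors of vertices of $S$ lie in $S\cup C$. Evaluate $S+k$ in topological order. Each output is zero if its time is $\le0$, and is otherwise a node function of outputs already available. This defines $\Gamma$, which depends on $k$ only through the subset of $S$ shifted to times $\le0$. ∎

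A *witness of degree $K$* for node $i$ at time $T$ is a collection $P\in\mathcal P_K$ with $P(0)=0$ for which the Jacobian of $u\mapsto\mathbf x_i^T$ has rank $d_i$ at some $\bar u$.

**Lemma 4.** *If every non-source node has a witness of degree $K\ge1$, the network is $K$-generically identifiable.*

*Proof.* Fix $i$, a witness $P$, and a $d_i\times d_i$ minor of the Jacobian that is nonzero at $\bar u$. Let $\Psi\in\mathcal F^A$. After a translation in $\mathcal P_K$, we may assume that $\Psi$ and its gradient vanish at the origin.

Put $p_\varepsilon(x)=\varepsilon P(x/\varepsilon)$. The outputs of $\Psi+p_\varepsilon$ under $\varepsilon u$ are $\varepsilon$ times those of $\Psi(\varepsilon\,\cdot)/\varepsilon+P$ under $u$. As $\varepsilon\to0$, the term $\Psi(\varepsilon\,\cdot)/\varepsilon$ and its first derivatives tend to zero locally uniformly. So, for some $\varepsilon>0$, the minor of $\Psi+p_\varepsilon$ at $\varepsilon\bar u$ is nonzero.

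The minor of $\Psi+p$ at $\varepsilon\bar u$ is therefore a nonzero analytic function of $p\in\mathcal P_K$, and it vanishes only on a null set [14]. For every other $p$, the inverse function theorem shows that $\mathcal R_i$ has an interior point. No nonzero analytic function vanishes on such a set, and Lemma 1 applies. ∎

Constructing a witness is the main difficulty. Different paths of a linking may use the same node in different ways, while all copies of that node share one function. We therefore let the excitation signal carry the routing instructions.

A *window* is a triple $b=(h,j,J)$, where $(h,j)\in E$ and $J$ is a maximal set of consecutive integers in $D_{h,j}$. Each arc of $H$ belongs to one window. Let $\kappa$ be the number of windows, so that $\kappa=|E|$ when the delay sets are intervals.

**Proposition 1.** *If all nodes are reachable and $H_T$ contains a linking to $A_i^T$, then $i$ has a witness of degree $3\cdot4^\kappa$ at time $T$.*

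*Proof.* *Step 1: an extremal linking.* The *cost* of a linking is the sum of the squared delays of its arcs. Among the linkings to $A_i^T$ in $H_T$ with the fewest arcs, choose one, $\mathcal L$, of least cost $q$. No arc of $\mathcal L$ enters an input vertex, since otherwise a path could be shortened.

Let $X_b$ and $Y_b$ be the sets of starting and ending times of the arcs of $\mathcal L$ in window $b$. Call an arc of window $b$ *open* if it starts at a time in $X_b$ and ends at a time in $Y_b$. We claim that every other linking to $A_i^T$ made of open arcs has cost greater than $q$.

Such a linking has at most $|X_b|$ arcs in window $b$. By minimality it has exactly that many, so it defines a bijection $X_b\to Y_b$ for each $b$. Suppose that one bijection is not increasing. Then there are arcs with times $t\to k$ and $t'\to k'$ in the same window, with $t<t'\le k'<k$. They lie on different paths, because time does not decrease along a path.

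Replace them by the arcs $t\to k'$ and $t'\to k$. The new delays lie between the old ones, hence in the window. We obtain a linking with the same number of arcs, whose cost is lower by $2(t'-t)(k-k')>0$. So the original cost exceeded $q$. In particular, all the bijections of $\mathcal L$ are increasing. Increasing bijections are unique, and the claim follows.

*Step 2: encoding the open arcs.* Let $\tau_j$ be the least total delay of a path from $\mathcal N^e$ to $j$. For each unexcited $h$, choose $\pi(h)\in\mathcal N_h$ and $\ell_h\in D_{h,\pi(h)}$ with $\tau_h=\tau_{\pi(h)}+\ell_h$.

Put $M=4^\kappa$. We give the integers $0,\dots,M-1$ two binary digits per window, an $X_b$-digit and a $Y_b$-digit. For $t\in\mathbb Z$, let $z_t$ be the integer whose digits for $b=(h,j,J)$ indicate whether $t+\tau_j\in X_b$ and whether $t+\tau_h\in Y_b$. Every vertex $(j,k)$ of $\mathcal L$ has $k\ge1+\tau_j$, so $z_t=0$ for $t\le0$.

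By Hermite interpolation, there are polynomials $\varphi,f_b$ of degree below $2M$ and $g_b$ of degree below $M$ such that, for $s=0,\dots,M-1$,

$$\varphi(s)=s,\qquad \varphi'(s)=0,\qquad f_b(s)=0,$$

and such that $f_b'(s)$ and $g_b(s)$ are the $X_b$-digit and the $Y_b$-digit of $s$. Fix $\theta>0$. Set $P_h=0$ for excited nodes and, for the others,

$$P_h(x)=\varphi(x_{\pi(h),\ell_h})+\sum_{b=(h,j,J)}g_b(x_{\pi(h),\ell_h})\sum_{\ell\in J}\theta^{\ell^2}f_b(x_{j,\ell}). \tag{2}$$

Then $P(0)=0$, and the degree is below $3M$.

Apply $\bar u_j^{k-1}=z_k$ at every excited node. By induction in topological order, $y_h^k=z_{k-\tau_h}$ for all $h$ and $k$. Give each arc of $H_T$ the corresponding partial derivative of $P$ along this trajectory as its weight. By (2), an open arc of delay $\ell$ has weight $\theta^{\ell^2}$, and every other arc has weight zero.

*Step 3: the minor.* By the chain rule, the derivative of $y_a$ with respect to the excitation at an input vertex $w$ is the sum, over the paths from $w$ to $a$, of the products of their weights. The Lindström–Gessel–Viennot lemma [15] states that, in an acyclic digraph, a minor of this matrix is the signed sum of the weights of the vertex-disjoint path families joining its two index sets.

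Take the minor indexed by $A_i^T$ and the starting vertices of $\mathcal L$. By Step 1, it equals $\pm\theta^q$ plus higher powers of $\theta$. It is nonzero for small $\theta>0$. ∎

## IV. General Digraphs

### A. Necessary and sufficient condition

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent:*

1. *the network is generically identifiable;*
2. *it is $K$-generically identifiable for $K=3\cdot4^\kappa$;*
3. *every node satisfies the linking condition.*

*If all nodes are reachable and 3) fails, then no polynomial collection is identifiable, even in the class of polynomials.*

*Proof.* If 3) holds, all nodes are reachable, and $H_T$ contains the required linkings for large $T$. Proposition 1 and Lemma 4 give 2), which implies 1). It remains to show that 1) fails when 3) fails.

Suppose first that all nodes are reachable. By Lemma 2, some $A_i^0$ is cut by a set $C$ with $|C|<d_i$. Let $\Phi$ be polynomial. By Lemma 3, $\mathcal R_i$ lies in the union of the images of finitely many polynomial maps $\mathbb R^C\to\mathbb R^{d_i}$. Any $d_i$ polynomials in fewer than $d_i$ variables are algebraically dependent, so a nonzero polynomial vanishes on each image. The product of these polynomials vanishes on $\mathcal R_i$. Lemma 1 gives the last assertion, and Definition 2 fails with $\Psi=0$ for every $K$.

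Suppose now that some node is unreachable. Then there is an edge $(i,j)$ with $j$ unreachable. Take $\Psi=0$ and any $p\in\mathcal P_K$ whose coefficients all exceed $1$. The outputs of the unreachable nodes are independent of $u$, nonnegative and nondecreasing in time. Along an edge $(h,h')$ between such nodes, they satisfy $y_h^k\ge1+y_{h'}^{k-\ell}$ for $k\ge1$ and $\ell\in D_{h,h'}$.

Hence $y_j^k$ tends to infinity if there is a path from a cycle to $j$, and it is eventually constant otherwise. In both cases its values form a closed discrete set. A Weierstrass product gives a nonzero real entire function $\Delta$ vanishing on this set, so $\Delta(x_{j,\ell})$ vanishes on $\mathcal R_i$ for $\ell\in D_{i,j}$. Identifiability thus fails on a nonempty open subset of $\mathcal P_K$. ∎

By Lemma 2, condition 3) is decided by a reachability test and $n$ maximum flows in $H_{T_0}$, in time polynomial in $n$ and $m$. When the delay sets are intervals, $K$ depends only on $|E|$. The last assertion needs no additional delays in the competing functions, unlike Theorem 2 of [1].

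The proof in [1] uses a linear witness. The next example shows that linear witnesses cannot prove Theorem 1.

**Example 1.** Consider the *diamond*, with the paths $1\to2\to4$ and $1\to3\to4$ and with $\mathcal N^e=\{1\}$. The condition of [1] fails at node 4. Take $D_{2,1}=D_{4,3}=\{0,1\}$ and $D_{3,1}=D_{4,2}=\{0,2\}$. The arcs

$$(1,0)\to(2,0),\quad(1,-3)\to(2,-2),\quad(1,-2)\to(3,0),\quad(1,-1)\to(3,-1)$$

form a linking to $A_4^0$, and the network is generically identifiable. If $\Phi_2$ and $\Phi_3$ are linear filters $G_2$ and $G_3$, however, then $G_3y_2-G_2y_3=0$ is a linear relation among the four arguments of $\Phi_4$. So $K=1$ does not suffice.

**Remark 1 (Exceptional set).** For functions with $\Phi(0)=0$, the exceptional set can be chosen independently of the tail. Each Taylor coefficient at $u=0$ of a Jacobian minor is then a polynomial in finitely many Taylor coefficients of $\Phi$, and one of these polynomials is nonzero at the witness. Under 3), identifiability therefore holds outside a proper algebraic set of coefficients of some finite order.

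With constant terms, the dependence on the tail is unavoidable, even under the condition of [1]. Excite nodes 1 and 2 of the static network

$$y_3=\Phi_3(y_1),\quad y_4=\Phi_4(y_3,y_2),\quad y_5=\Phi_5(y_1,y_2),\quad y_6=\Phi_6(y_4,y_5).$$

Prescribe any Taylor coefficients at the origin up to order $K$, with $\Phi_3(0)\Phi_3'(0)\ne0$. By interpolation at $(\Phi_3(0),0)$, the tail of $\Phi_4$ can be chosen so that $\Phi_4(\Phi_3(y_1),y_2)$ has the coefficients prescribed for $\Phi_5$. Taking this composition as $\Phi_5$ gives $y_4=y_5$, so $\Phi_6$ is not determined.

### B. Conditions on the original digraph

We first characterize the digraphs for which the values of the delays are irrelevant.

**Theorem 2.** *A digraph is generically identifiable for all delay sets satisfying Assumption 1 if and only if all nodes are reachable and, for each node $i$, there are $|\mathcal N_i|$ vertex-disjoint paths in $G$ from $\mathcal N^e\cup\{i\}$ to $\mathcal N_i$. In that case $K=1$ suffices for all delay sets.*

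The proof uses the following linear witness.

**Lemma 5.** *Suppose that $\mathcal N_i$ is covered by disjoint directed trees of $G$, each rooted at an excited node and containing no other excited node. Select one delay on each tree edge. Let $r(j)$ be the root above $j$, and let $\lambda_j$ be the total delay from $r(j)$ to $j$. If the pairs $(r(j),\lambda_j+\ell)$, for $j\in\mathcal N_i$ and $\ell\in D_{i,j}$, are distinct, then $i$ has a witness of degree 1 at every large time.*

*Proof.* Let each non-root node of the trees copy its parent with the selected delay, and set all other functions to zero. For large $T$, the entries of $\mathbf x_i^T$ are the distinct variables $u_{r(j)}^{T-1-\lambda_j-\ell}$. ∎

*Proof of Theorem 2.* For sufficiency, we verify the hypothesis of Lemma 5 and apply Lemma 4. If $|\mathcal N_i|=1$, use a shortest path from $\mathcal N^e$ to the in-neighbor. Otherwise, shorten the given paths so that only their first nodes lie in $\mathcal N^e\cup\{i\}$, and select any delays on them. If they all start at excited nodes, the hypothesis holds.

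If not, $i$ is unexcited and one path goes from $i$ to some $h\in\mathcal N_i$. Another path goes from an excited node to some $j\in\mathcal N_i$. Join them by the edge $(i,j)$ with the delay $\max D_{i,j}$. Now $j$ and $h$ are the only in-neighbors that share a root. The cycle from $i$ to $h$ and back to $i$ has positive total delay, so

$$\lambda_h+\ell>\lambda_j+\max D_{i,j}\qquad\text{for all }\ell\in D_{i,h}.$$

The pairs in Lemma 5 are thus distinct.

For necessity, reachability follows from Theorem 1. If the paths do not exist for some $i$, Menger's theorem gives a set $C\subset V$ with $|C|<|\mathcal N_i|$ that meets every path from $\mathcal N^e\cup\{i\}$ to $\mathcal N_i$. Give the edges entering $i$ the delay set $\{1,\dots,n+1\}$, and all other edges the set $\{1\}$.

On a path of $H$ from an input vertex to $A_i^0$, consider the part that starts at the last copy of a node of $\mathcal N^e\cup\{i\}$. This part has only unit delays and contains a copy of a node of $C$. Hence $A_i^0$ is cut by

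$$\big(C\times\{-n-1,\dots,-1\}\big)\cup\big(V\times\{-n-2\}\big).$$

This set has at most $(|\mathcal N_i|-1)(n+1)+n<d_i$ vertices, and Theorem 1 applies. ∎

In a DAG there is no path from $i$ to $\mathcal N_i$, and we recover the condition of [1]. With cycles, fewer excitations may suffice. For instance, $1\to2\rightleftarrows3$ is generically identifiable for all admissible delays when only node 1 is excited, although node 2 has two in-neighbors. This does not contradict [2], where the orders of the transfer functions are not fixed.

Most choices of delays need much less than Theorem 2.

**Corollary 1.** *Suppose that all nodes are reachable. Shift each delay set by a dead time $\delta_{i,j}$, drawn independently and uniformly from $\{1,\dots,N\}$. The resulting network is 1-generically identifiable with probability at least $1-\frac1N\sum_i\binom{d_i}{2}$.*

*Proof.* Fix trees as in Lemma 5 that cover $V$, and select the smallest delay on each tree edge. Two pairs in that lemma can coincide only if they come from different in-neighbors $j$ and $j'$ of $i$. At most one edge entering $i$ is a tree edge, so we may assume that $(i,j')$ is not. Then $\delta_{i,j'}$ occurs exactly once in the equation $\lambda_j+\ell=\lambda_{j'}+\ell'$, which therefore holds with probability at most $1/N$. A union bound and Lemma 4 conclude the proof. ∎

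For the model of [1], the linking condition can be written on $G$ for given memories. Put $m_{j,j}=0$. Put $a^i_j=m_{i,j}+1$ if $j\in\mathcal N_i$, and $a^i_j=0$ otherwise.

**Theorem 3.** *A DAG with $D_{i,j}=\{0,\dots,m_{i,j}\}$ is generically identifiable if and only if, for every node $i$ and every set $W$ of unexcited nodes, there is an injective map $\sigma:W\to V$ with $\sigma(h)\in\mathcal N_h\cup\{h\}$ and*

$$\sum_{h\in W}m_{h,\sigma(h)}\ \ge\ \sum_{h\in W}a^i_{\sigma(h)}. \tag{3}$$

The edges $(h,\sigma(h))$ with $\sigma(h)\ne h$ form vertex-disjoint paths, and the left side of (3) is their total memory. Under the condition of [1], the right side can always be made zero, by sending each node of $W$ on the given paths to its predecessor.

*Proof.* Fix $i$, write $A=A_i^0$, and let $\partial S$ be the set of predecessors of the vertices of $S$. Since $A$ has finitely many ancestors, Menger's theorem applies.

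If $S$ contains no input vertex, then $(A\cup\partial S)\setminus S$ cuts $A$: it contains the last vertex outside $S$ of any path from an input vertex to $A$. Conversely, every cut contains a set of this form, with $S$ as in the proof of Lemma 3. So the linking condition is equivalent to

$$|A\cup S\cup\partial S|\ge|A|+|S| \tag{4}$$

for all finite sets $S$ without input vertices.

Let $W$ be the set of nodes with a copy in $S$, and let $s_h\ge1$ count the copies of $h$. For $j\in\mathcal N_h\cup\{h\}$, the set $S\cup\partial S$ has at least $s_h+m_{h,j}$ copies of $j$. Hence $A\cup S\cup\partial S$ has at least $a_j^i+q_j$ copies of $j$, where $q_j$ is the least number satisfying

$$q_j\ge0,\qquad q_j-s_h\ge m_{h,j}-a_j^i\quad\text{for all }h\in W\text{ with }j\in\mathcal N_h\cup\{h\}. \tag{5}$$

Equality holds for all $j$ when the copies of each $h$ have the times $0,-1,\dots,1-s_h$. Thus (4) says that $\sum_jq_j-\sum_hs_h\ge0$ for all $W$ and all positive integers $s_h$. We may allow all integers $s_h$, because removing from $W$ a node with $s_h\le0$ does not increase this expression.

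For fixed $W$, minimizing $\sum_jq_j-\sum_hs_h$ subject to (5) is the linear programming dual of the assignment problem

$$\max_\sigma\sum_{h\in W}\big(m_{h,\sigma(h)}-a^i_{\sigma(h)}\big).$$

This problem is feasible, by taking the identity. Its constraint matrix is totally unimodular, so both problems have integral optimal solutions with the same value [13]. This value is nonnegative exactly when (3) holds for some $\sigma$. Theorem 1 completes the proof. ∎

**Example 2.** In the diamond, the only nontrivial constraint comes from $i=4$ and $W\supseteq\{2,3\}$. With the delay sets of [1], the diamond is generically identifiable if and only if $m_{2,1}>m_{4,3}$ or $m_{3,1}>m_{4,2}$.

## V. Identifiability Without Vertex-Disjoint Paths

When the linking condition fails, [1, Example 1] shows that particular transcendental functions may still be identifiable. We now determine when such functions exist, and we show that they are then abundant.

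**Definition 4 (Private path condition).** Node $i$ satisfies the *private path condition* if every $a\in A_i^0$ is the end of a path from an input vertex that contains no other vertex of $A_i^0$.

These paths may intersect one another. For example, the condition holds for all delays in any layered network whose sources are excited and whose edges join consecutive layers.

Let $\mathcal E$ be the Fréchet space of collections of entire functions that are real on real arguments, with locally uniform convergence on $\mathbb C^{d_i}$. A subset is *residual* if it contains a countable intersection of dense open sets. The *Gaussian prior* on $\mathcal E$ is the law of

$$\Phi_i(x)=e^{-\|x\|^2/2}\sum_{\nu\in\mathbb Z_{\ge0}^{d_i}}\xi_{i,\nu}\frac{x^\nu}{\sqrt{\nu!}}$$

for the non-source nodes, with independent standard normal $\xi_{i,\nu}$. These are independent stationary Gaussian processes with covariance $e^{-\|x-x'\|^2/2}$.

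**Theorem 4.** *Under Assumptions 1 and 2, if all nodes are reachable, the following are equivalent:*

1. *every node satisfies the private path condition;*
2. *at least one $\Phi\in\mathcal F^A$ is identifiable;*
3. *$\Phi$ is almost surely identifiable under the Gaussian prior;*
4. *for a residual set of $\Psi\in\mathcal E$, the collection $\Psi+p$ is identifiable for every polynomial collection $p$.*

*In 3) and 4), identifiability holds even in the class of continuous functions.*

*Proof.* Clearly 3) implies 2), and 4) implies 2) by Baire's theorem.

*2) implies 1).* If $a\in A_i^0$ has no private path, then $C=A_i^0\setminus\{a\}$ cuts $\{a\}$. For any $\Phi$, take the maps $\Gamma$ of Lemma 3. The product $\prod_\Gamma(x_a-\Gamma(x_C))$ is a nonzero analytic function that vanishes on $\mathcal R_i$. So $\Phi$ is not identifiable.

*Common construction.* Assume 1) and fix a non-source node $i$. By Lemma 1, it suffices to prove that $\mathbf x_i^T$ has dense range. Take $T$ so large that $H_T$ contains private paths to all vertices of $A=A_i^T$, and fix a topological order of $H_T$.

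Let $L$ be the set of vertices reached from an input vertex by a path of $H_T$ that avoids $A$. Let $Z$ be the set of vertices of $H_T$ outside $A\cup L$. We use three facts.

- Every non-input vertex $v\in A\cup L$ has a predecessor in $L$. Let $\pi(v)$ be the first one in the order.
- A vertex of $Z$ is not an input vertex, and its predecessors lie in $A\cup Z$ or have time $\le0$. So bounds on the outputs of the earlier vertices of $A$ give a bound on its output.
- The outputs at the input vertices of $H_T$ can be given arbitrary values by a suitable excitation. We use these values as free variables $\zeta$.

*1) implies 3).* Let $e_{j,\ell}$ be the unit vector of the argument $x_{j,\ell}$. We claim that the following holds almost surely. For every node $j$, all rational $R,\varepsilon>0$, and all rational numbers $\gamma_{h,\ell}$ indexed by the pairs with $j\in\mathcal N_h$ and $\ell\in D_{h,j}$, there is an integer $s$ such that

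$$|\Phi_h(x+s\,e_{j,\ell})-\gamma_{h,\ell}|<\varepsilon\quad\text{for all these pairs and all }x\in[-R,R]^{d_h}. \tag{6}$$

There are countably many choices, so we fix one. With positive probability, $\Phi_h$ is uniformly within $\varepsilon$ of a given constant $\gamma$ on the cube. Indeed, Taylor polynomials approximate $\gamma e^{\|x\|^2/2}$ on the cube, and any finitely many $\xi_{h,\nu}$ have a positive joint density. The remainder of the series is independent of them and tends uniformly to zero almost surely. Let $\eta>0$ be the product of these probabilities over the pairs $(h,\ell)$.

Fix $N$, and consider the restrictions to the cubes of the processes $\Phi_h(\cdot+rt\,e_{j,\ell})$, for all pairs and $r=1,\dots,N$. Their individual laws do not depend on $t$, so their joint laws are tight. Their cross-covariances tend to zero as the integer $t$ tends to infinity. Being jointly Gaussian, they converge in law to independent processes. Condition (6) is open, so the portmanteau theorem [16] shows that it holds for some $s$ with probability at least $1-(1-\eta)^N$. Letting $N\to\infty$ proves the claim.

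Fix $\Phi$ with this property, rational targets $(\gamma_a)_{a\in A}$, and a rational $\varepsilon\in(0,1)$. Let $R_0$ bound the output of each vertex of $Z$ whenever the earlier vertices of $A$ are within $1$ of their targets.

We choose targets $\gamma_w$ for $w\in L$ in *reverse* topological order. Consider $w=(j,t)$ and the vertices $v=(h,t+\ell)$ with $\pi(v)=w$. These vertices, and all their other predecessors in $A\cup L$, already have targets. Take $R$ larger than $R_0$ and than $1+|\gamma|$ for every target $\gamma$ chosen so far. Apply (6) with $\gamma_{h,\ell}=\gamma_v$ for these vertices and $\gamma_{h,\ell}=0$ for the other pairs, and set $\gamma_w=s$.

Now put $\zeta_v=\gamma_v$ at the input vertices. By induction in topological order, $|y_v-\gamma_v|<\varepsilon$ for all $v\in A\cup L$. Indeed, if $v$ is not an input vertex and $w=\pi(v)$, the regressor of $v$ minus $\gamma_we_{j,\ell}$ lies in the cube used for $w$, so (6) applies. The range of $\mathbf x_i^T$ is therefore dense.

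*1) implies 4).* Let $B=\prod_{a\in A}I_a$ be a bounded open box, and let $\mathcal K\subset\mathcal P_K$ be compact. Let $\mathcal O$ be the set of continuous collections $\Psi$ such that, for every $p\in\mathcal K$, some excitation of $\Psi+p$ gives $\mathbf x_i^T\in B$. By continuity and compactness, $\mathcal O$ is open for uniform convergence on real compact sets. It suffices to show that $\mathcal O\cap\mathcal E$ is dense in $\mathcal E$. We can then intersect over all $i$, rational boxes, degrees $K$, and closed balls $\mathcal K$ of integer radius.

Fix $\Psi\in\mathcal E$, and take $R$ large enough for two properties. First, $I_a\subset(-R,R)$ for all $a\in A$. Second, for every $p\in\mathcal K$, each vertex of $Z$ has output in $(-R,R)$ under $\Psi+p$ whenever the earlier vertices $a\in A$ have $y_a\in I_a$. We construct continuous, compactly supported functions $g_h$ that vanish on the cubes $[-R,R]^{d_h}$ and satisfy $\Psi+g\in\mathcal O$.

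Give the vertices $w\in L$ bounded open intervals $I_w$ whose closures are pairwise disjoint and lie in $(R,\infty)$. Put $I_w=(-R,R)$ for $w\in Z$ and for the vertices with time $\le0$.

For a non-input vertex $v\in A\cup L$ that is a copy of $h$, let $Q_v\subset\mathbb R^{d_h}$ be the product of the closed intervals of its predecessors. In the coordinate of $\pi(v)$, this box is separated from the cube and from the box of every other copy of $h$. By Tietze's extension theorem, we may therefore prescribe

$$\Psi_h(x)+g_h(x)=M_v\sin(\omega_vx_{\pi(v)})\quad\text{on }Q_v,$$

with independent choices of $M_v$ and $\omega_v$ for each $v$.

We choose these constants in topological order so that the following holds for each vertex $v$ of $H_T$:

$(*)$ For every $p\in\mathcal K$, there is a $\zeta$ at which all vertices $w$ up to $v$ satisfy $y_w\in I_w$, with $\nabla_\zeta y_w\ne0$ if $w\in L$.

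While these inclusions hold, the outputs involved are smooth in $(p,\zeta)$, because the regressors used lie in the interiors of the cubes and of the boxes already treated. So the conditions in $(*)$ persist under small changes of $(p,\zeta)$.

If $v$ is an input vertex, choose $\zeta_v\in I_v$. If $v\in Z$, use the choice of $R$. Otherwise, each $p_0\in\mathcal K$ has a neighborhood, a closed ball $U$ of values of $\zeta$, and a number $\delta>0$ with the following property. For all $p$ in the neighborhood, the conditions for the earlier vertices hold on $U$, and $y_{\pi(v)}(U)$ contains an interval of length $\delta$. By compactness, one $\delta$ works for all of $\mathcal K$.

Choose $\omega_v$ so that the period of the sine is below $\delta$, and choose

$$M_v>\sup_{s\in I_v}|s|+\max_{p\in\mathcal K,\ x\in Q_v}|p_h(x)|.$$

Then $y_v$ takes values on both sides of $I_v$ on $U$. On a segment joining two such points, there is a point where $y_v\in I_v$ and the derivative is nonzero. This proves $(*)$. Its instance for the last vertex gives $\Psi+g\in\mathcal O$.

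Finally, convolve each $g_h$ with a Gaussian density whose variance tends to zero. The resulting functions are entire and converge uniformly to $g_h$ on $\mathbb R^{d_h}$. They converge uniformly to zero on the complex ball $\|z\|\le R/3$, because for such $z$ and for $x$ in the support of $g_h$,

$$\operatorname{Re}\sum_r(z_r-x_r)^2=\|\operatorname{Re}z-x\|^2-\|\operatorname{Im}z\|^2\ge R^2/3 .$$

Since $\mathcal O$ is open and $R$ can be arbitrarily large, $\Psi$ lies in the closure of $\mathcal O\cap\mathcal E$. ∎

Theorems 1 and 4 divide the networks in which all nodes are reachable into three types. For DAGs, reachability means that all sources are excited.

| Paths in $H$ | Identifiable collections |
|---|---|
| A linking at every node | Almost all, in the sense of Definition 2, and almost all under the Gaussian prior |
| Private paths at every node, but no linking at some node | No polynomial one, but a residual subset of $\mathcal E$ and almost all under the Gaussian prior |
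| No private path for some argument of some node | None |

**Example 3.** The diamond with unit delays, which is the network of [1, Example 1], is of the second type. It has no vertex-disjoint paths to the in-neighbors of node 4, either in $G$ or in $H$. Nevertheless, it is almost surely identifiable under the Gaussian prior, and there are tails for which every choice of low-order coefficients is identifiable. The absence of vertex-disjoint paths therefore does not imply that almost no function is identifiable. By contrast, the static triangle with edges $1\to2$, $1\to3$ and $2\to3$, excited only at node 1, is of the third type.

## VI. Conclusions and Future Work

For fully measured analytic networks with known delays, zero initial conditions and no algebraic loops, generic identifiability is equivalent to the existence of linkings in the unfolded digraph. This covers cycles and shows that memory and dead times can replace excitation signals. When all nodes are reachable, the weaker private path condition decides whether any identifiable analytic functions exist. The two conditions differ exactly on the networks where neither identifiability nor its failure is generic in the sense of Definition 2.

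We have not determined the smallest admissible order in Theorem 1. The value $3\cdot4^\kappa$ always suffices, while Example 1 excludes $K=1$ in general. The results also concern uniqueness from exact data. The accuracy attainable from noisy, bounded experiments remains to be studied, particularly for networks of the second type.

## References

[1] R. Vizuete and J. M. Hendrickx, "Path-based conditions for the identifiability of non-additive nonlinear networks with full measurements," arXiv:2510.20537, 2025.

[2] J. M. Hendrickx, M. Gevers, and A. S. Bazanella, "Identifiability of dynamical networks with partial node measurements," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[3] H. H. M. Weerts, P. M. J. Van den Hof, and A. G. Dankers, "Identifiability of linear dynamic networks," *Automatica*, vol. 89, 2018.

[4] H. J. van Waarde, P. Tesi, and M. K. Camlibel, "Necessary and sufficient topological conditions for identifiability of dynamical networks," *IEEE Trans. Autom. Control*, vol. 65, 2020.

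[5] A. Hansson, J. V. Galvão da Mata, and M. S. Andersen, "Informativity and identifiability for identification of networks of dynamical systems," arXiv:2602.20107, 2026.

[6] R. Vizuete and J. M. Hendrickx, "Nonlinear network identifiability with full excitations," arXiv:2405.07636, 2024.

[7] R. Vizuete and J. M. Hendrickx, "Nonlinear identifiability of directed acyclic graphs with partial excitation and measurement," arXiv:2409.03559, 2024.

[8] R. Anantharaman, R. Vizuete, J. M. Hendrickx, and A. Mauroy, "Identification of nonlinear acyclic networks in continuous time from nonzero initial conditions and full excitations," arXiv:2603.03943, 2026.

[9] M. Vanelli and J. M. Hendrickx, "Local identifiability of networks with nonlinear node dynamics," arXiv:2412.08472, 2024.

[10] K. Murota and S. Poljak, "Note on a graph-theoretic criterion for structural output controllability," *IEEE Trans. Autom. Control*, vol. 35, 1990.

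[11] M. T. Angulo, A. Aparicio, and C. H. Moog, "Structural accessibility and structural observability of nonlinear networked systems," arXiv:1812.04961, 2018.

[12] K.-G. Grosse-Erdmann, "Universal families and hypercyclic operators," *Bull. Amer. Math. Soc.*, vol. 36, 1999.

[13] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[14] S. G. Krantz and H. R. Parks, *A Primer of Real Analytic Functions*, 2nd ed. Birkhäuser, 2002.

[15] B. Lindström, "On the vector representations of induced matroids," *Bull. London Math. Soc.*, vol. 5, 1973.

[16] P. Billingsley, *Convergence of Probability Measures*, 2nd ed. Wiley, 1999.
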